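\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Lebesgue Constants of Multivariate Convex Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares is the standard way to fit a convex function, but its definition controls only the Euclidean error. This paper studies its Lebesgue constant: the largest factor by which fitting can increase the sup-norm distance between the data and a convex function. On a regular grid in $\R^d$ the constant is shown to be bounded independently of the number of points, with the boundary included. The best bound is $5/3$ for $d=1$ and $5$ for $d=2$, and it lies between $2^{2^{d-3}}$ and $2^{2^{d+4}}$ in general. For $n$ uniform random points and $d\ge2$ the constant is unbounded, and with high probability its order is $n^{(d-1)/(2d-1)}$ up to a logarithmic factor. The lower bounds come from families of thin simplices with a common vertex. The upper bounds reduce to an inequality for hat functions, which is proved by the geometry of numbers on grids and by a covering argument for random points. As a consequence, convex least squares applied to a preliminary estimate on a grid attains the minimax sup-norm rate on the whole cube in every dimension.

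{\it Key Words}: convex regression, sup-norm risk, Lebesgue constant, lattice simplices, regular triangulations, random design.
\end{abstract}

\section{Introduction}

Convexity is a common assumption on cost functions, value functions and other response surfaces. Since Hildreth \cite{Hil}, it has usually been imposed by projecting the observations, or a smoothed version of them, onto the cone of convex vectors. The projection never increases the Euclidean distance to a convex truth. When accuracy is wanted at every point, one needs to know what it does to the distance in the sup-norm.

In one variable this is well understood. Wang and Shen \cite{WS} showed that the coefficients of a convex regression spline are Lipschitz functions of the data in the infinity norm, uniformly in the number of knots. Lebair, Shen and Wang \cite{LSW} proved such a property for penalized splines and derived from it the minimax sup-norm rate for convex H\"older functions. Lebair and Shen \cite{LS} treated $k$-monotone splines. These are nonlinear relatives of the bounds of Ciesielski \cite{Cie} and Shadrin \cite{Sha} for spline projectors. In several variables, convex least squares is uniformly consistent on interior compact sets \cite{SS}, and its quadratic risk is known in considerable detail \cite{CZ, HW, KGGS, Wan}. Sup-norm rates of nonparametric least squares estimators under random errors are studied in \cite{Loc}. For the deterministic amplification of sup-norm errors by multivariate convex least squares on $n$ points, we know of no earlier bound beyond the factor $\sqrt n$ that holds for every Euclidean projection.

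To transfer a sup-norm rate from the data to the fit, one need not compare the fits of two arbitrary data vectors. It is enough to compare the fit with a convex vector. Suppose therefore that the data lie within $\delta$ of a convex function at every design point.
\begin{enumerate}
\item[(1)] On a regular grid, does the fit lie within $C\delta$ of that function, with $C$ independent of the size of the grid?
\item[(2)] If so, what is the best $C$, and how does it depend on the dimension?
\item[(3)] Is the answer the same for a uniform random design?
\end{enumerate}
Two obstacles separate these questions from their univariate versions.
\begin{enumerate}
\item[(a)] Linear pieces. The proof in \cite{LSW} bounds each linear piece of the projection, using diagonal dominance of the Gram matrix of linear splines with arbitrary nodes. In two or more variables, $L_2$ projectors onto linear splines are not uniformly bounded in the sup-norm \cite{Osw}.
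\item[(b)] Thin cells. The data choose the cells on which the fit is affine. A cell may be long and thin and contain few design points, so sums over the design cannot be replaced by integrals.
\end{enumerate}

This paper answers the three questions. The constant is finite on grids, doubly exponential in the dimension, and polynomially large for random designs. All three facts are governed by how close the design points in a simplex can all be to one of its facets.

1. Lower bounds. We attach many simplices to one vertex, each having all its other design points near the opposite facet. Small residuals in these simplices together force a large error at the common vertex. Suitable lattice simplices are constructed explicitly, and suitable random simplices are found by a second moment argument.

2. Upper bounds. Lowering the fit at one point and restoring convexity subtracts a multiple of a hat function $\psi$. Optimality then bounds the error at that point in terms of $\sum\psi/\sum\psi^2$. On grids we bound this ratio by the method of Hensley, Lagarias--Ziegler and Pikhurko \cite{Hen, LZ, Pik}. For random designs we group the cells of a convex function into few convex sets of small volume and count the harmful cells in each.

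Section~\ref{sect:main} states the results. Lower bounds are proved in Section~\ref{sect:lower}. Upper bounds and the application to sup-norm risk are in Section~\ref{sect:upper}, and Section~\ref{sect:end} lists what remains open.

\section{Problem Formulation and Main Results}\label{sect:main}

A {\em design} is a finite set $X\subset\R^d$ that is not contained in a hyperplane. Give $\R^X$ its standard inner product, and let $\one_x$ be the indicator of a point $x$. Let $\C(X)\subset\R^X$ be the cone of restrictions of convex functions.

A {\em relation} is an expression $x=\sum_z\lambda_z z$ of a point $x\in X$ as a convex combination, with positive weights, of affinely independent points of $X\setminus\{x\}$. The {\em slack} of $u\in\R^X$ in this relation is $\sum_z\lambda_zu(z)-u(x)$. There are finitely many relations, and $u\in\C(X)$ if and only if all its slacks are nonnegative.

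The least squares fit $\theta=\Pi y$ of $y\in\R^X$ is the element of $\C(X)$ characterized by
\begin{equation}\label{eqn:VI}
\langle y-\theta,\,u-\theta\rangle\le0,\qquad\forall\ u\in\C(X).
\end{equation}
The {\em Lebesgue constant} $\Lambda(X)$ is the smallest number such that
\begin{equation}\label{eqn:def}
\|\Pi y-f\|_\infty\le\Lambda(X)\,\|y-f\|_\infty,\qquad\forall\ y\in\R^X,\ f\in\C(X).
\end{equation}
For a linear projector this definition gives the operator norm. As in the linear case, (\ref{eqn:def}) implies
\[
\|y-\Pi y\|_\infty\le\big(1+\Lambda(X)\big)\min_{f\in\C(X)}\|y-f\|_\infty .
\]
The constant is unchanged by affine changes of variables.

A {\em lattice design} is a design of the form $K\cap\Z^d$ with $K$ convex. Let $\Lambda_d$ be the supremum of $\Lambda(X)$ over all lattice designs in $\R^d$.

\begin{theorem}\label{thm:lattice}
We have $\Lambda_1=5/3$, $\Lambda_2=5$, $\Lambda_3\ge25$, and
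\[
2^{2^{d-3}}\le\Lambda_d\le2^{2^{d+4}},\qquad\forall\ d\ge1.
\]
The same statements hold if the supremum is restricted to the grids $\{1,\ldots,N\}^d$.
\end{theorem}

\begin{theorem}\label{thm:random}
Let $d\ge2$, and let $X$ consist of $n$ independent uniform points of $[0,1]^d$. There are constants $c,C>0$ depending only on $d$ such that, with probability tending to one,
\[
c\,n^{\frac{d-1}{2d-1}}\le\Lambda(X)\le C\,n^{\frac{d-1}{2d-1}}(\log n)^d .
\]
\end{theorem}

Below, $c$ and $C$ are positive constants that depend only on $d$ unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$. We write $|S|$ for volume and $\#I$ for cardinality. When one vertex of a simplex is designated as its {\em apex}, the {\em height} of a point is its barycentric coordinate with respect to the apex. Thus the height is one at the apex and zero on the opposite facet.

\section{Lower Bounds of the Lebesgue Constant}\label{sect:lower}

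\subsection{Construction of Unfavorable Data}

Translate the design so that $0\in X$, and let $0<\gamma\le1$. We look for $d$-simplices $S_1,\ldots,S_k$ with vertices in $X$ and common apex $0$ that satisfy three conditions:
\begin{itemize}
\item[(C1)] there are linear functions $\ell_1,\ldots,\ell_k$ with $\ell_j>\ell_i$ on $S_j\setminus\{0\}$ whenever $i\ne j$;
\item[(C2)] every design point in $S_j\setminus\{0\}$ has height at most $\gamma$;
\item[(C3)] the interior of $S_j$ contains a design point $p_j$ of height at least $\gamma/2$.
\end{itemize}

\begin{proposition}\label{prop:lower}
Under (C1)--(C3),
\[
\Lambda(X)\ge\frac{2/\gamma-1}{1+4/(k\gamma^2)} .
\]
\end{proposition}

\begin{proof}
By (C1) the simplices meet only at $0$. Let $\psi_j$ be the height in $S_j$, and put $A:=X\cap\bigcup_jS_j$. Define $v:=2\psi_j/\gamma-1$ on $X\cap S_j$ and $v:=0$ on $X\setminus A$. Then $v(0)=2/\gamma-1$, and $|v|\le1$ elsewhere by (C2).

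We first find $f\in\C(X)$, affine on each $X\cap S_j$, such that $f+v\in\C(X)$. Assign the value $\ell_j(z)$ to each vertex $z$ of $S_j$, and let $H$ be the lower convex envelope of these values on $Q:=\conv\bigcup_jS_j$. By (C1), $H\ge\ell_j$ with equality exactly on $S_j$. Extend $H$ to $\R^d$ as the maximum of its affine pieces plus the distance to $Q$. The extension is convex and has the same property. Choose $\eta>0$ with $\eta\|x\|_2^2\le1$ on $X$, and put $w:=0$ on $A$ and $w(x):=\eta\|x\|_2^2-1$ on $X\setminus A$. Each relation $x=\sum\lambda_zz$ is of one of three types.
\begin{itemize}
\item[(i)] $H$ has positive slack.
\item[(ii)] $H$ has zero slack and $x\notin A$. Then $w(x)<\sum\lambda_z(\eta\|z\|_2^2-1)\le\sum\lambda_zw(z)$, so $w$ has positive slack.
\item[(iii)] $H$ has zero slack and $x\in S_j$. Then $\sum\lambda_z(H-\ell_j)(z)=0$, so every $z$ lies in $S_j$, and both $w$ and $v$ have zero slack.
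\end{itemize}
Hence $f:=t^2H+tw$ has the required properties when $t$ is large.

Put $\theta:=f+v$ and $\rho_j:=\one_{p_j}-\sum_z\lambda_z\one_z$, where $p_j=\sum\lambda_zz$ is the barycentric representation in $S_j$. We have $\langle\rho_j,u\rangle\le0$ for $u\in\C(X)$, with equality for $u=\theta$. By (\ref{eqn:VI}), the vector $y:=\theta+\mu\sum_j\rho_j$ satisfies $\Pi y=\theta$ for every $\mu\ge0$. Take
\[
\mu:=\frac{v(0)}{\sum_j\psi_j(p_j)}\le\frac4{k\gamma^2}.
\]
Then $y(0)=f(0)$, and $|y-f|\le1+\mu$ at the other points. Since $\theta(0)-f(0)=2/\gamma-1$, the bound follows.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:lattice}}

\begin{proof}
{\bf Case 1}: $d=1$. Let $X=\{1,\ldots,3M\}$ and $f=0$. Let $y=1$ on the first $2M$ points and $y=-1$ on the others. The least squares line $\ell$ has end values
\[
\ell(1)=\frac13+\frac{4M}{3M+1},\qquad \ell(3M)=\frac13-\frac{4M}{3M+1}>-1.
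\]
The residual $y-\ell$ increases on the first $2M$ points and is negative on the rest. It is therefore positive exactly on a set $J$ of consecutive points. From any convex $u$ we can subtract an affine function so that the result is nonpositive on $J$ and nonnegative off $J$. Since $y-\ell$ is orthogonal to affine functions, $\langle y-\ell,u-\ell\rangle\le0$. Thus $\Pi y=\ell$, and $\Lambda(X)\ge\ell(1)\to5/3$.

{\bf Case 2}: $d\ge2$. Take integers $a_1,\ldots,a_d\ge2$, and define a matrix $B$ by $(Bu)_i=a_iu_i+u_{i-1}$, with indices modulo $d$. It is strictly diagonally dominant, so
\[
S:=\Big\{Bu:\ u\ge0,\ \sum_iu_i\le1\Big\}
\]
is a lattice $d$-simplex. With apex $0$, the height of $Bu$ is $1-\sum u_i$.

Let $p:=(1,\ldots,1)^T$. The vector $u^*:=B^{-1}p$ is the fixed point of the contraction $u\mapsto((1-u_{i-1})/a_i)_i$ of $[0,1/2]^d$, so its entries are positive. In the same way $q:=(B^T)^{-1}p$ has positive entries. The height of a point $x$ is $1-q^Tx$. Assume that the height of $p$,
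\[
\gamma:=1-\sum_iu_i^*,
\]
is positive. Then $p$ is interior to $S$.

Let $x=Bu\ne0$ be a lattice point of $S$ with positive height, so that $0\le u_i<1$ for all $i$. If $u_i=0$, then $u_{i-1}=x_i$ is an integer and hence zero. Continuing around the cycle gives $x=0$, which was excluded. Therefore every $u_i$ is positive and every $x_i$ is at least one. The height of $x$ is then at most $1-q^Tp=\gamma$. So $S$ satisfies (C2) and (C3).

To obtain $k$ copies, put $\phi_j(x):=jx_1+x_2+\cdots+x_d$ and $b_j:=(1,-j,0,\ldots,0)^T$. Since $\phi_j(b_j)=0$, the shear $x\mapsto x+T\phi_j(x)b_j$ is an automorphism of $\Z^d$ for every integer $T$. Let $S_j$ be the image of $S$, and let $\ell_j(x):=b_j^Tx/\|b_j\|_2$. The function $\phi_j$ is positive at the nonzero vertices of $S$, and $\ell_j(b_j)>\ell_i(b_j)$ for $i\ne j$. Hence (C1) holds for large $T$. Apply Proposition~\ref{prop:lower} to a cubic grid containing all $S_j$, and let $k\to\infty$. This gives
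\begin{equation}\label{eqn:gap}
\Lambda_d\ge2/\gamma-1 .
\end{equation}
For $a=(2,2)$ we have $u^*=(1,1)/3$ and $\gamma=1/3$. For $a=(2,2,3)$ we have $u^*=(5,4,3)/13$ and $\gamma=1/13$. Thus $\Lambda_2\ge5$ and $\Lambda_3\ge25$.

For general $d\ge3$, start from $w_0=0$ and $R_0=1$. For $1\le i<d$, let $a_i$ be the least positive integer for which $w_i:=(1-w_{i-1})/a_i<R_{i-1}$, and put $R_i:=R_{i-1}-w_i>0$. Since $1-w_{i-1}\ge R_{i-1}$, we have $a_i\ge2$ and $w_i\le1/2$. Write $s:=1-w_{i-1}\ge1/2$. Minimality gives $a_i\le s/R_{i-1}+1$, whence
\[
R_i\le\frac{R_{i-1}^2}{s+R_{i-1}}\le2R_{i-1}^2 .
\]
As $R_2=1/4$, it follows that $2R_{d-1}\le2^{-2^{d-3}}$. When $a_d\to\infty$, we have $u^*\to(w_1,\ldots,w_{d-1},0)$ and $\gamma\to R_{d-1}$. Now (\ref{eqn:gap}) yields $\Lambda_d\ge2^{2^{d-3}}$.
\end{proof}

\begin{remark}\rm
The two small examples are the cones of the quotient singularities $\frac13(1,1)$ and $\frac1{13}(3,4,5)$. The second is extremal for the gap theorem on minimal log discrepancies of threefolds \cite{LX}. The greedy choice of the $a_i$ imitates the use of Sylvester's sequence in \cite{ZPW}. Cyclic systems with doubly exponential coefficients appear for related purposes in \cite{ETW}.
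\end{remark}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:random}}

Fix a bounded right circular cone $\Gamma\subset\R^d$ with apex $0$ and volume one.

\begin{proposition}\label{prop:hit}
Let $d\ge2$, let $m$ be large, and put $\eps:=m^{1-d}$. Draw $N\in[m/2,2m]$ independent uniform points of $\Gamma$. With probability at least $c$, some $d$ of them form with the apex $0$ a simplex that contains exactly one further sample point, this point being interior and of height in $[\eps,2\eps]$.
\end{proposition}

\begin{proof}
Call a tuple $(a_1,\ldots,a_d,x)$ of distinct sample points a {\em hit} if
\begin{itemize}
\item[(i)] any $d-1$ of the vectors $a_i$ span a parallelotope of $(d-1)$-volume at least $c_0$;
\item[(ii)] $S:=\conv\{0,a_1,\ldots,a_d\}$ has volume in $[1/m,2/m]$;
\item[(iii)] $x=\sum\lambda_ia_i$, with all $\lambda_i\ge1/(2d)$ and $1-\sum\lambda_i\in[\eps,2\eps]$.
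\end{itemize}
For a small fixed $c_0$, conditions (i) and (ii) together have probability $\asymp1/m$. Indeed, they force $a_d$ to lie within $C/m$ of the span of the other $a_i$. Conversely, they hold if $a_1,\ldots,a_{d-1}$ are near fixed linearly independent interior points of $\Gamma$, and $a_d$ is near their mean at a distance from their span in a suitable interval $[s,2s]$ with $s\asymp1/m$. Given (i) and (ii), condition (iii) has probability $\asymp\eps/m$. Given a hit, the other points miss $S$ with probability at least $(1-2/m)^{2m}\ge c$.

Let $W$ count the hits, and let $Z$ count those whose simplex contains no other sample point. Since $N^{d+1}\eps/m^2\asymp1$, we have $\E W\le C$ and $\E Z\ge c$.

We claim that, given the positions of any $d+1$ sample points, the conditional expectation of $W$ is at most $C$. Call the remaining points new. Tuples with no new point contribute at most $C$, and so do tuples with only new points. Tuples in which $x$ is new and some $a_i$ is not contribute at most $CN^d\eps/m\le C$.

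There remain at most $CN^d$ tuples in which $x$ is given and some $a_i$ is new. Fix all other entries, and write $a_i=s\omega$ with $\|\omega\|_2=1$. Condition (i) gives $s\asymp1$. By (i) and (ii), $\omega$ lies within $C/m$ of a fixed hyperplane through $0$. For fixed $\omega$, the coefficient $\lambda_i$ is proportional to $1/s$, and the other coefficients do not depend on $s$. Condition (iii) confines $\lambda_i$ to an interval of length at most $\eps$ in $[1/(2d),1]$, and hence confines $s$ to an interval of length $C\eps$. Such a tuple is therefore a hit with probability at most $C\eps/m$. This proves the claim.

The claim gives $\E W^2\le C\,\E W\le C$, and so $\mathbb P(Z>0)\ge(\E Z)^2/\E W^2\ge c$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Put $m:=n^{1/(2d-1)}$. Condition on the first design point and move it to $0$. After reflections, the cube contains $[0,1/2]^d$. For a unit vector $b$, consider the cone of points $x$ that make an angle at most $\alpha$ with $b$ and satisfy $b^Tx\le1/4$. Choose $\alpha$ so that its volume is $m/n$; then $\alpha^{d-1}\asymp m/n$. There are at least $cn/m$ unit vectors $b_j$, at mutual angles greater than $2\alpha$, whose cones $\Gamma_j$ lie in $[0,1/2]^d$. On $\Gamma_j\setminus\{0\}$ we have $b_j^Tx>b_i^Tx$ for $i\ne j$.

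By Chernoff's bound, with probability tending to one every $\Gamma_j$ receives between $m/2$ and $2m$ of the other points. Given these counts, the samples in the cones are independent and uniform. Each $\Gamma_j$ is a linear image of $\Gamma$. By Proposition~\ref{prop:hit}, with probability tending to one we obtain $k\ge cn/m$ simplices satisfying (C1)--(C3) with $\gamma=2m^{1-d}$. Since $k\gamma^2\ge cn/m^{2d-1}=c$, Proposition~\ref{prop:lower} gives $\Lambda(X)\ge cm^{d-1}$.
\end{proof}

\section{Upper Bounds of the Lebesgue Constant and Sup-norm Risk}\label{sect:upper}

\subsection{Reduction to Hat Functions}

A {\em triangulation} of $X$ is a triangulation of $\conv X$ whose vertices belong to $X$. Some design points may be unused. It is {\em regular} if its $d$-simplices are exactly the maximal cells on which some convex function is affine. The lower convex envelope of a generic vector in $\R^X$ defines a regular triangulation \cite[Chapter 2]{DRS}. The {\em hat function} of a vertex $x_0$ is affine on each simplex, equals one at $x_0$, and vanishes at the other vertices. Define
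\[
\beta(X):=\max_\psi\ \frac{\sum_{x\in X}\psi(x)}{\sum_{x\in X}\psi(x)^2}\ \ge1,
\]
where $\psi$ ranges over all hat functions of all regular triangulations of $X$.

\begin{proposition}\label{prop:hat}
If $f\in\C(X)$ and $\|y-f\|_\infty=\delta$, then
\[
-\delta\le\Pi y-f\le(2\beta(X)-1)\,\delta\quad\text{on }X.
\]
In particular, $\Lambda(X)\le2\beta(X)-1$.
\end{proposition}

\begin{proof}
Let $\theta:=\Pi y$. The vector $\max(\theta,f-\delta)$ is convex. Since $f-\delta\le y$, it is strictly closer to $y$ than $\theta$ wherever the two differ. Hence $g:=\theta-f+\delta\ge0$.

Fix $x_0\in X$. We lower $\theta$ at $x_0$, an operation known as pulling \cite{DRS}. Take $\eps>0$ smaller than every positive slack of $\theta$, and put $\omega:=\theta-\eps\one_{x_0}$. Approximate $\omega$ by generic vectors, and pass to a subsequence along which the regular triangulation $\T$ is constant. Let $I$ denote piecewise affine interpolation from the vertices of $\T$. In the limit, $I\omega$ is convex and $I\omega\le\omega$ on $X$.

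Convexity gives $I\theta\ge\theta$ on $X$. The point $x_0$ is a vertex of $\T$, since otherwise $I\omega(x_0)=I\theta(x_0)>\omega(x_0)$. Let $\psi$ be its hat function. Then $I\omega=I\theta-\eps\psi$, so $0\le I\theta-\theta\le\eps$ on $X$. Each nonzero value of $I\theta-\theta$ is a slack of $\theta$. By the choice of $\eps$, we conclude that $I\theta=\theta$ on $X$.

This has two consequences. First, $\theta-\eps\psi\in\C(X)$, so $\langle\theta-y,\psi\rangle\le0$ by (\ref{eqn:VI}). Second, $f\le If$ gives $g\ge Ig\ge g(x_0)\psi$ on $X$. Since $\theta-y\ge g-2\delta$, we obtain
\[
g(x_0)\sum_X\psi^2\le\langle g,\psi\rangle\le2\delta\sum_X\psi .
\]
Thus $g(x_0)\le2\beta(X)\delta$.
\end{proof}

With integrals in place of sums, the ratio defining $\beta(X)$ equals $(d+2)/2$ for every hat function. The much larger constants in the two theorems are effects of discreteness.

\subsection{Upper Bounds for Lattice Designs}

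The next proposition is a variant of the results of \cite{Hen, LZ, Pik} on interior lattice points. Sharper estimates for the smallest barycentric coordinate are in \cite{AKN}. The first step of the proof follows the argument used in these papers.

\begin{proposition}\label{prop:simplex}
Let $S$ be a lattice simplex of dimension $k\ge1$, let $\psi$ be the height with respect to one of its vertices, and let $J$ be the set of lattice points in its relative interior. Then
\[
\sum_J\psi\le2^{k/2+15\cdot2^k}\sum_J\psi^2 .
\]
\end{proposition}

\begin{proof}
Assume $J\ne\emptyset$. Choose $p\in J$ maximizing the product $P$ of its barycentric coordinates $p_1\ge\cdots\ge p_{k+1}$, and let $v_i$ be the corresponding vertices. Put $T_t:=\sum_{j>t}p_j$.

(1) We show that
\begin{equation}\label{eqn:PS}
T_t\ge2^{-t^2}p_1\cdots p_t,\qquad1\le t\le k.
\end{equation}
The linear map $(m_i)_{i\le t}\mapsto(m_i-mp_i)_{i\le t}$, where $m:=\sum m_i$, has determinant $T_t$. If (\ref{eqn:PS}) fails, Minkowski's convex body theorem gives a nonzero integer vector with $|m_i-mp_i|<2^{-t}p_i$ for all $i\le t$. Then $m\ne0$, and we may assume $m\ge1$. The lattice point $(m+1)p-\sum_{i\le t}m_iv_i$ has barycentric coordinates greater than $(1-2^{-t})p_i$ for $i\le t$ and at least $2p_j$ for $j>t$. Since $(1-2^{-t})^t\ge1/2$, it contradicts the choice of $p$.

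(2) We show that $P\ge2^{-15\cdot2^k}$. Put $U_t:=T_0T_1\cdots T_t$, so that $U_0=1$. Call an index $t$ a {\em drop} if $p_t>T_{t-1}/2$. The index $k+1$ is a drop. If $t$ is not a drop, then $T_t\ge T_{t-1}/2$. If $t$ is a drop and $i\le t$, let $j$ be the first drop with $j\ge i$. Then $p_i\ge p_j>T_{j-1}/2\ge2^{-t}T_{i-1}$. Hence
\begin{equation}\label{eqn:drop}
p_1\cdots p_t\ge2^{-t^2}U_{t-1}\qquad\text{for every drop }t.
\end{equation}
Together with (\ref{eqn:PS}), this gives $T_t\ge2^{-2t^2}U_{t-1}$ for $1\le t\le k$, whether or not $t$ is a drop. Thus $U_t\ge2^{-2t^2}U_{t-1}^2$, and
\[
-\log_2U_k\le2^k\sum_{t\ge1}2t^22^{-t}=12\cdot2^k .
\]
Now apply (\ref{eqn:drop}) with $t=k+1$, and use $(k+1)^2\le3\cdot2^k$.

(3) Relabel the coordinates as $0,\ldots,k$, with coordinate $0$ equal to $\psi$. For $1\le i\le k$, cover the range $(0,1)$ of coordinate $i$ by at most $2/p_i$ half-open intervals of length $p_i$. One of the resulting boxes contains a set $J'\subset J$ with $\#J'\ge2^{-k}p_1\cdots p_k\,\#J$. Let $x'$ minimize $\psi$ on $J'$. The points $p+x-x'$ with $x\in J'$ belong to $J$ and have height at least $p_0$. Therefore $\sum_J\psi^2\ge2^{-k}P^2\,\#J$. By the Cauchy--Schwarz inequality,
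\[
\sum_J\psi\le\Big(\#J\sum_J\psi^2\Big)^{1/2}\le2^{k/2}P^{-1}\sum_J\psi^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:lattice}]
Let $X$ be a lattice design and $\psi$ the hat function of a vertex $x_0$. The set $\{\psi>0\}$ is the disjoint union of $\{x_0\}$ and the relative interiors of the simplices of positive dimension that contain $x_0$. All their lattice points belong to $X$. Summing Proposition~\ref{prop:simplex} and applying Proposition~\ref{prop:hat} gives
\[
\Lambda(X)\le2^{1+d/2+15\cdot2^d}\le2^{2^{d+4}}.
\]
It remains to prove the two exact values.

{\bf Case 1}: $d=2$. Put $\varphi(t):=3t^2-t$. We show that $\sum_X\varphi(\psi)\ge0$, which gives $\beta(X)\le3$ and $\Lambda(X)\le5$.

Consider a triangle containing $x_0$. In suitable lattice coordinates, its vertices are $x_0=0$, $(a,H)$ and $(a+b,H)$, with integers $b,H\ge1$. For $0<j<H$, let $n_j$ count the integers in $[aj/H,(a+b)j/H]$, with weight $1/2$ at the endpoints. These correspond to the lattice points of height $1-j/H$. The reflection $s\mapsto a+b-s$ maps the interval for $H-j$ to $[(a+b)j/H,\,aj/H+b]$. Together with the interval for $j$, it forms an interval of length $b$. Hence $n_j+n_{H-j}=b$.

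For $t\le1/2$ we have $\varphi(1-t)-\varphi(t)=2(1-2t)\ge0$. Consequently
\[
\sum_{j=1}^{H-1}n_j\,\varphi\Big(1-\frac jH\Big)\ \ge\ \frac b2\sum_{j=1}^{H-1}\varphi\Big(\frac{\min(j,H-j)}H\Big).
\]
The last sum equals $0$ for odd $H$ and $1/(2H)$ for even $H$.

Adding over the triangles at $x_0$ accounts for every point with $0<\psi<1$, except that points on a boundary edge at $x_0$ receive only weight $1/2$. On such an edge of lattice length $H$, the missing part is $\frac12\sum_{j=1}^{H-1}\varphi(j/H)=(H-1)^2/(4H)\ge0$. Finally, $x_0$ contributes $\varphi(1)>0$.

{\bf Case 2}: $d=1$. Let $\theta:=\Pi y$, $v:=\theta-f$ and $\delta:=\|y-f\|_\infty$. We know that $v\ge-\delta$, so it suffices to bound $v$ from above at a given point, which we take to be $0$. The {\em knots} of $\theta$ are the endpoints of $X$ and the points where its second difference is positive. Let $-h_-<0<h_+$ be the nearest knots on the two sides, omitting one side if $0$ is an endpoint. Put
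\[
G(\pm j):=1-\frac{3j}{2h_\pm+1},\qquad0\le j\le h_\pm,
\]
and $G:=0$ elsewhere. Since $G(\pm h_\pm)\le0$, the second difference of $G$ is nonpositive away from the knots. Thus $\theta-\eps G$ is convex for small $\eps>0$, and (\ref{eqn:VI}) gives
\[
\langle G,v\rangle\le\langle G,y-f\rangle\le\delta\sum|G| .
\]

Consider the right side, and write $h=h_+$. The numbers $jG(j)$, $1\le j\le h$, have sum zero, and the positive ones precede the negative ones. The quotients $(v(j)-v(0))/j$ are nonincreasing, because $v$ is concave on $[0,h]$. Hence $\sum_{j=1}^hG(j)(v(j)-v(0))\ge0$. The left side is similar, and so $\langle G,v\rangle\ge v(0)\sum G$.

On one side, with weight $1/2$ at $0$, the sum of $G$ is $(h^2+h+1)/(4h+2)$. The sum of its negative part is
\[
\frac{(h-1)_++(h-4)_++\cdots}{2h+1}\le\frac13\cdot\frac{h^2+h}{4h+2}.
\]
Therefore $\sum|G|\le\frac53\sum G$, and $v(0)\le5\delta/3$.
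\end{proof}

\subsection{Upper Bound for Random Designs}

We now use the regularity of the triangulation. The following statement is modeled on economic cap coverings \cite{BL} and on the engulfing property of sections of convex functions \cite{CG}.

\begin{proposition}\label{prop:cover}
Let $\T$ be a regular triangulation of a polytope $Q\subset[0,1]^d$, and let $0<v\le1$. There are at most $2^d/v$ convex sets, each of volume at most $(4d+4)^dv$, such that every $d$-simplex of $\T$ of volume less than $v$ lies in one of them.
\end{proposition}

\begin{proof}
We may assume $|Q|>v$. Let $u$ be a convex function that induces $\T$. For a $d$-simplex $S$ with $|S|<v$, let $\ell_S$ be the affine function equal to $u$ on $S$, and put
\[
K_S(t):=\{x\in Q:\ u(x)-\ell_S(x)\le t\}.
\]
Then $K_S(0)=S$, and the volume of $K_S(t)$ is continuous in $t\ge0$. Choose $t_S>0$ so that $K_S:=K_S(t_S)$ has volume $v$. For $s\ge1$, convexity shows that $K_S(st_S)$ lies in the dilate of $K_S$ by the factor $s$ about a point of $S$. Its volume is therefore at most $s^dv$.

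Call the dilate of $K_S$ by $1/2$ about its centroid the {\em core} of $K_S$. A nonnegative affine function on a convex body is at most $d+1$ times its value at the centroid. It is thus at most $2(d+1)$ times its value at any point of the core.

Go through the simplices in order of decreasing $t_S$, and select one whenever its core misses the cores already selected. At most $2^d/v$ are selected. For any $S'$ with $|S'|<v$, there is a selected $S$ with $t_S\ge t_{S'}$ such that the two cores share a point $z$. The affine function $a:=\ell_{S'}+t_{S'}-\ell_S$ satisfies $a\ge u-\ell_S\ge0$ on $K_{S'}$. Also
\[
a(z)\le u(z)-\ell_S(z)+t_{S'}\le2t_S .
\]
Hence $u-\ell_S\le4(d+1)t_S$ on $K_{S'}$, and $S'\subset K_S((4d+4)t_S)$.
\end{proof}

We also use the sunflower lemma \cite{ER}: among more than $d!\,s^d$ distinct sets of size $d$, there are $s$ whose pairwise intersections all coincide. Its combination with a bound for disjoint occurrences follows \cite{ET}.

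\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:random}]
Put
\[
m:=n^{1/(2d-1)},\qquad v:=\frac mn,\qquad\tau:=\frac{C_0\log n}n,\qquad\eps:=\frac{m^{1-d}}{\log n},
\]
where $C_0$ is large. For large $n$ we have $\tau<v$. Almost surely no $d+1$ design points lie on a hyperplane. In any triangulation, a design point is then either a vertex or interior to a $d$-simplex.

(1) Large simplices. Condition on the vertices, apply Chernoff's bound, and sum over the at most $n^{d+1}$ choices of vertices. With probability tending to one, the following holds for every simplex $S$ spanned by design points with $|S|\ge\tau$, and for every choice of apex. Its interior contains at most $2n|S|$ design points, and at least $2^{-d-1}n|S|$ of them have height at least $1/2$. Over these points, the sum of the heights is at most $2^{d+4}$ times the sum of their squares.

Let $\psi$ be the hat function of a vertex $x_0$ in a regular triangulation $\T$. Call a design point $x$ {\em low} if $\psi(x)<\eps$ and $x$ is interior to a $d$-simplex of $\T$ that contains $x_0$ and has volume less than $\tau$. The set of the other $d$ vertices of that simplex is the {\em base} of $x$. On the event just described,
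\begin{equation}\label{eqn:split}
\sum_X\psi\le\big(2^{d+4}+\eps^{-1}\big)\sum_X\psi^2+\eps\,\#\{\text{low points}\}.
\end{equation}

(2) Low points in a small convex set. Let $q:=\lceil C_1\log n\rceil$ with $C_1$ large. We claim that, with probability tending to one, the following holds for all $\T$ and $x_0$ simultaneously: no convex set $K$ with $|K|\le(4d+4)^dv$ contains the simplices of more than $d!\,(q+d)^{d+1}$ low points.

Suppose that $K$ violates this. Then $x_0\in K$. Choose design points $z_1,\ldots,z_d\in K$ maximizing $|\det(z_1-x_0,\ldots,z_d-x_0)|$. By Cramer's rule, all design points of $K$ lie in
\[
P:=x_0+\sum_{i=1}^d[-1,1]\,(z_i-x_0),\qquad |P|\le2^dd!\,|K|\le Cv .
\]
Among the low points in question, either $q+d$ have the same base, or there are more than $d!\,(q+d)^d$ different bases. In both cases we find $q+d$ low points whose bases intersect pairwise in one set $B$, of size $j\in\{0,\ldots,d\}$. For each of them, form a tuple $(a_1,\ldots,a_{d-j},x)$ consisting of its base outside $B$ and the point itself. These tuples are disjoint, because low points are not vertices. At least $q$ of them contain no $z_i$.

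Now fix the indices of $x_0,z_1,\ldots,z_d$ and of the points of $B$. There are at most $Cn^{2d+1}$ choices. Condition on these points, and assume $0<|P|\le Cv$. Let $\mu$ be the expected number of tuples $(a_1,\ldots,a_{d-j},x)$ of other design points such that
\begin{itemize}
\item[(i)] every $a_i$ lies in $P$;
\item[(ii)] the simplex with apex $x_0$ and other vertices $B\cup\{a_1,\ldots,a_{d-j}\}$ has volume less than $\tau$;
\item[(iii)] $x$ lies in this simplex at height less than $\eps$.
\end{itemize}
Given (i) and (ii), condition (iii) has probability at most $d\eps\tau$. If $j\ge1$, this gives
\[
\mu\le(n|P|)^{d-j}\,nd\eps\tau\le Cm^{d-1}\eps\log n\le C .
\]

For $j=0$ we use that a $d\times d$ matrix with independent uniform entries in $[-1,1]$ satisfies $\mathbb P(|\det|\le s)\le Cs$. To see this, bound its density by a multiple of the Gaussian density. The absolute Gaussian determinant is a product $\chi_1\cdots\chi_d$ of independent chi variables, where $\chi_1$ has bounded density and $\E\chi_i^{-1}<\infty$ for $i\ge2$. It follows that (i) and (ii) together have probability at most $C\tau|P|^{d-1}$, and
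\[
\mu\le C(n|P|)^{d-1}(n\tau)^2\eps\le C\log n .
\]

Disjoint tuples are conditionally independent. The probability that $q$ disjoint tuples satisfy (i)--(iii) is therefore at most $\mu^q/q!\le(e\mu/q)^q$. This is at most $n^{-2d-2}$ when $C_1$ is large. Summing over the choices of indices proves the claim.

(3) By the claim and Proposition~\ref{prop:cover}, there are at most $C(n/m)(\log n)^{d+1}$ low points. Since $\sum_X\psi^2\ge1$ and $n/m^d=m^{d-1}$, inequality (\ref{eqn:split}) gives
\[
\beta(X)\le2^{d+4}+m^{d-1}\log n+Cm^{d-1}(\log n)^d .
\]
Proposition~\ref{prop:hat} completes the proof.
\end{proof}

\subsection{Projection on a Grid: Optimal Rate of Convergence}

Theorem~\ref{thm:lattice} can take the place of the uniform Lipschitz property in a sup-norm risk analysis. Consider the $d$-variate version of the model in \cite{LSW},
\[
y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\ldots,n,
\]
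where the $x_i$ run through $\{1/N,\ldots,1\}^d$, $n=N^d$, and the $\xi_i$ are independent standard normal variables. For $r\in(1,2]$, let $\C_H(r,L)$ be the class of differentiable convex functions on $[0,1]^d$ with $\|\nabla f(x)-\nabla f(x')\|_2\le L\|x-x'\|_2^{r-1}$. In this subsection, constants may also depend on $r$, $L$ and $\sigma$.

As in \cite{LS}, the estimator has two stages. Let $h^{-1}:=\lceil(n/\log n)^{1/(2r+d)}\rceil$ and $X_h:=\{0,h,\ldots,1\}^d$. For each $z\in X_h$, choose a cell of this grid with corner $z$, and fit an affine function to the observations in the cell by least squares. Let $\tilde y(z)$ be its value at $z$. Then project $\tilde y$ onto $\C(X_h)$, and let $\hat f$ be the lower convex envelope of $\Pi\tilde y$ on $[0,1]^d$.

\begin{theorem}\label{thm:rate}
For every $d\ge1$ and all large $n$,
\[
\sup_{f\in\C_H(r,L)}\E\sup_{x\in[0,1]^d}|\hat f(x)-f(x)|\le C\Big(\frac{\log n}n\Big)^{\frac r{2r+d}},
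\]
and this is the order of the minimax risk.
\end{theorem}

\begin{proof}
Let $\delta:=\max_{X_h}|\tilde y-f|$. By Theorem~\ref{thm:lattice}, $|\Pi\tilde y-f|\le\Lambda_d\delta$ on $X_h$. The function $f-\Lambda_d\delta$ is thus a convex minorant of $\Pi\tilde y$, so $\hat f\ge f-\Lambda_d\delta$. Writing $x$ as a convex combination $\sum\lambda_zz$ of the corners of its cell, we also have
\[
\hat f(x)\le\sum_z\lambda_zf(z)+\Lambda_d\delta\le f(x)+Ch^r+\Lambda_d\delta .
\]
The design points in a cell form a product grid with $\asymp Nh$ points per axis. The weights defining $\tilde y(z)$ are therefore at most $C/(nh^d)$ in absolute value, and they reproduce affine functions. So $\tilde y(z)$ is Gaussian, with bias at most $Ch^r$ and variance at most $C/(nh^d)$. Hence
\[
\E\delta\le Ch^r+C\sqrt{\log n/(nh^d)}\le Ch^r ,
\]
which proves the upper bound.

The lower bound is a product version of the construction in \cite[Section 3]{LSW}. Let $\phi''=h^{r-2}$ on the intervals $[jh^{r-1},jh^{r-1}+h]$, $0\le j<\lfloor h^{1-r}\rfloor$, and $\phi''=0$ elsewhere. Over an interval of length $s\le1$, the increment of $\phi'$ is at most $h^{r-2}s$ if $s\le h$, and at most $s+2h^{r-1}$ otherwise. In both cases it is at most $3s^{r-1}$.

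Put $f_0(x):=\kappa\sum_l\phi(x_l)$. Its Hessian is $\kappa h^{r-2}$ times the identity on $M:=\lfloor h^{1-r}\rfloor^d$ disjoint cubes $z_j+(0,h)^d$. Fix a nonzero smooth function $b$, supported in $(0,1)^d$, whose Hessian has norm at most one. Put $f_j(x):=f_0(x)+\kappa h^rb((x-z_j)/h)$. For small $\kappa$, all these functions belong to $\C_H(r,L)$, and they are separated by $\kappa h^r\|b\|_\infty$ in the sup-norm. The Kullback divergence between the laws under $f_j$ and $f_0$ is at most $C\kappa^2nh^{2r+d}\le C\kappa^2\log n$, whereas $\log M\ge c\log n$. For small $\kappa$, Fano's method \cite[Theorem 2.5]{Tsy} bounds the minimax risk from below by $ch^r$.
\end{proof}

\begin{remark}\rm
The rate alone can also be reached by taking the convex envelope of a preliminary estimate \cite{AFM}. Theorem~\ref{thm:rate} shows that it survives the least squares projection, which in addition never increases the Euclidean error on the grid. The first part of the proof applies to any preliminary estimate, from any design.
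\end{remark}

\section{Concluding Remarks}\label{sect:end}

On a grid, convex least squares is a near-best approximation in the sup-norm, with a constant that depends only on the dimension and satisfies $\log_2\log_2\Lambda_d=d+O(1)$. On uniform random points in two or more dimensions this fails by the factor $n^{(d-1)/(2d-1)}$, up to logarithms. When a preliminary estimate is made convex by least squares, projecting on a grid therefore carries a guarantee that projecting at random sample points does not. Both statements concern the worst perturbation of a given size. In particular, Theorem~\ref{thm:random} is not a lower bound on the risk under independent errors.

Two questions are left open. We do not know whether the logarithm in Theorem~\ref{thm:random} can be removed. We also do not know $\Lambda_d$ exactly for any $d\ge3$. In the plane it is determined by the single lattice triangle with $\gamma=1/3$, which suggests asking whether $\Lambda_3=25$.

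\end{document}
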